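# How Many Link Directions Does Detectability Require? The Exact Exponent in the Directed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse directed block models whose groups are visible only in the directions of the links. The undirected skeleton on $N$ nodes is known, and the directions of $\eta N$ links may be measured adaptively. Let $c$ be the average degree and $\lambda=c^{-s}$ the squared norm of the transfer matrix, so that belief propagation has its transition at $c\lambda=1$. We prove that for $c\lambda^2>1$ the best possible overlap is $\eta^{1+s^2/(2-4s)+o(1)}$ as $\eta\to0$. For $c\lambda^2<1$ it is exactly zero for all small $\eta$. The result holds for any number of groups and any degree-balanced pattern of flows between them. The optimal exponent is attained in polynomial time, without adaptivity.

## I. INTRODUCTION

In many networks it is cheap to learn that two nodes are linked and expensive to learn which way the link points. An interaction between two genes may show up in correlations, while finding its direction takes an experiment. When the macroscopic structure is a pattern of flows between groups, the expensive data are the only data that carry it.

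The limits of group detection are usually studied in the stochastic block model [1]. Its detectability transition was located with belief propagation [2] and later treated rigorously [3, 4]. Wilinski, Mazzarisi, Tantari and Lillo [5] extended the stability analysis to directed networks. They found that discarding directions can move a network into the undetectable phase, and asked how much such neglected information matters. Spectral methods for directed models were given in [7, 8], and algorithms beyond the instability line of general sparse models in [6]. In the directed studies one observes either all directions or none.

Detection under a measurement budget has been studied for sampled node pairs [9], noisy signs of freely chosen pairs [10], node labels [11] and noisy neighbourhoods [12]; see also the recent preprint [13]. The works [9–12] aim at exact or almost exact recovery. Here measurements are confined to the links of a given sparse graph, and only a small fraction of these can be examined.

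We determine how the best overlap scales with the number of measured directions. The main difficulty is the converse. An observer who knows the skeleton can search it for its most informative subgraph, and can revise that choice after every answer.

Two tools deal with this. The first is a bound on the number of paths in every small subgraph of a random graph. Small subgraphs of near-Ramanujan regular graphs are known to have non-backtracking growth rate at most about the square root of the ambient one [14, 15]. We need a scale-dependent refinement for Erdős–Rényi graphs. The second is a second moment inequality for adaptive measurements. It is in the spirit of revealment and Fourier growth bounds for decision trees [16, 17], but it loses an arbitrarily small factor per link.

## II. MODEL

*Purely directional models.* Each node $i$ has an independent uniform label $t_i\in\{1,\dots,q\}$. We consider affinity matrices
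$$c_{ab}=\frac c2\,(1+W_{ab}),\qquad W=-W^T\neq0,\qquad |W_{ab}|\le1,\qquad \sum_bW_{ab}=0,$$
with $c>1$. The last condition is the equal-degree condition of [5]. Antisymmetry means that the undirected projection says nothing about the groups, so this class isolates the value of directions.

We exclude two-way links, whose expected number in [5] is bounded. Thus the skeleton $G$ is an Erdős–Rényi graph with link probability $c/N$, independent of the labels. Each link $\{i,j\}$ independently points from $i$ to $j$ with probability $(1+W_{t_it_j})/2$. In that case we write $O_{ij}=-O_{ji}=1$.

The transfer matrix is $T=W/q$. Let $\lambda\in(0,1)$ be the largest eigenvalue of $T^TT$, and put
$$s=\frac{\log(1/\lambda)}{\log c}.$$
The critical line found in [5] is $c\lambda=1$, that is, $s=1$.

*Measuring directions.* A strategy with budget $\eta$ sees $G$ and then asks for the directions of at most $\eta N$ links. Each question may depend on the earlier answers. It outputs labels $\hat t_i$, which are scored by the overlap
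$$Q=\frac{\max_\pi\frac1N\sum_i\mathbb 1[\pi(\hat t_i)=t_i]-1/q}{1-1/q}\in[0,1],$$
where $\pi$ runs over permutations of the groups. We define
$$Q^*(\eta)=\limsup_{N\to\infty}\ \sup_{\text{strategies}}\mathbb E\,Q,$$
with no restriction on computation.

*Conventions.* Paths are self-avoiding and may traverse links in either direction. "W.h.p." means with probability tending to one as $N\to\infty$, with all other parameters fixed. We use two standard facts.

- If $Z_j$ are the generation sizes of a Poisson($c$) Galton–Watson tree, then $\sup_jZ_j/c^j$ has finite moments of all orders, locally uniformly in $c>1$.
- Consider a function of the marked neighbourhood of a node, of fixed radius, that is bounded by a polynomial in the size of the neighbourhood. Its average over nodes converges in probability to its mean on the Galton–Watson tree. We call this the law of large numbers.

## III. RESULTS

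*Detectability with few directions.* Our main result is the following.

**Theorem 1.** *Let $q$, $W$ and $c$ be as above.*

1. *If $c\lambda^2>1$, then as $\eta\to0$,*
$$Q^*(\eta)=\eta^{\beta+o(1)},\qquad \beta=1+\frac{s^2}{2-4s}.$$
*This exponent is attained by a polynomial-time strategy that chooses all its questions in advance.*
2. *If $c\lambda^2=1$, then $Q^*(\eta)=O(\eta^A)$ for every $A$.*
3. *If $c\lambda^2<1$, there is $\eta_0>0$ such that $Q^*(\eta)=0$ for all $\eta\le\eta_0$.*

The region $c\lambda>1$ therefore splits in two. For $c<\lambda^{-2}$ a fixed positive fraction of the directions is indispensable. For $c>\lambda^{-2}$ any positive fraction suffices, provided that the links are well chosen.

For the asymmetric planted partition of [5], with $q$ odd, no assortativity ($\varepsilon=1$) and asymmetry $\gamma$, one has $\sqrt\lambda=\frac{|1-\gamma|}{1+\gamma}\,\frac1q\cot\frac{\pi}{2q}$. The new critical line is
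$$\frac{|1-\gamma|}{1+\gamma}=q\tan\Big(\frac{\pi}{2q}\Big)\,c^{-1/4},$$
whereas the line of [5] has $c^{-1/2}$. For a perfect three-group cycle ($q=3$, $\gamma=0$) the two transitions are at $c=3$ and $c=9$. At $c=27$ the best overlap is $\eta^{7/6+o(1)}$.

*Origin of the exponent.* The following count motivates the proofs. Call a fraction $\rho$ of the nodes hubs. Each hub reaches about $\rho c^{2k}$ others by paths of length about $2k$, and each such path has signal-to-noise ratio $\lambda^{2k}$. The hubs can be classified once $\rho(c\lambda)^{2k}\approx1$. This takes $\lambda^{-2k}$ paths per hub, hence a budget $\eta\approx(c\lambda^2)^{-2k}$. The same budget pays for a ball of radius $2sk$ around each hub, whose boundary nodes can be guessed with advantage $\lambda^{sk}$. This suggests $Q\approx\eta\lambda^{sk}=\eta^\beta$.

*An optimal strategy.* We now prove achievability. The argument combines the Kesten–Stigum martingale [18] with cut-norm optimization, which was applied to sparse block models in [20].

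Assume $c\lambda^2>1$. For a large integer $k$ put
$$\mu=\sqrt\lambda,\qquad d=\lceil2sk\rceil\le k,\qquad \rho=k^2(c\lambda)^{-2k},\qquad n=\rho N.$$
In this part, constants $C$ do not depend on $k$, and $o(1)$ refers to $k\to\infty$ after $N\to\infty$. Since $\rho c^k=k^2(c\lambda^2)^{-k}$ decays exponentially, we can fix an integer $B$ with $(\rho c^k)^{B+1}=o(\rho)$.

Make each node a hub with probability $\rho$, and *reserve* each link with probability $1/k$. The unreserved links form an Erdős–Rényi graph $G_1$ of average degree $c_1=c(1-1/k)$. Note that $c_1^j\asymp c^j$ for $j\le2k$.

Let $S_j(u,a)$ be the sum, over paths of length $j$ from $u$ to $a$ in $G_1$, of the product of the signs $O$ along the path. Let $M_j(a)$ count the paths of length $j$ in $G_1$ from hubs to $a$. For $z\in[-1,1]^{\rm hubs}$ set
$$g_j^z(a)=\mathbb 1[M_j(a)\le B]\sum_{u\text{ hub}}z_uS_j(u,a),$$
$$Y(z,z')=\sum_{(a,b)\text{ reserved}}g_k^z(a)\,O_{ab}\,g_k^{z'}(b),$$
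where the last sum is over ordered pairs. The strategy has three steps.

1. For each reserved link $\{a,b\}$ with $M_k(a)M_k(b)>0$, measure that link and the paths counted by $M_k(a)$ and $M_k(b)$. Also measure all paths of length $d$ in $G_1$ that start at hubs.
2. Find sign vectors $z,z'$ for which $Y(z,z')$ is at least an absolute constant times its maximum. This can be done in polynomial time for any bilinear form [19].
3. Independently for each node $a$, output $\hat t_a=1$ with probability $\frac12(1+g_d^z(a)/B)$, and $\hat t_a=2$ otherwise.

By the law of large numbers, the first step w.h.p. measures at most
$$CN(\rho^2c^{2k}+k\rho c^d)\le\eta_kN,\qquad \eta_k=C'k^4(c\lambda^2)^{-2k},$$
links. If it would need more, the strategy gives up.

Let $e_x\in\mathbb R^q$ be the $x$-th basis vector minus $(1/q,\dots,1/q)$, so that $W_{xy}=e_x^TWe_y$. Define
$$\xi_j(u)=(c_1\mu)^{-j}\sum_aS_j(u,a)\,e_{t_a},\qquad \bar\xi_j(z)=\frac1n\sum_{u\text{ hub}}z_u\xi_j(u).$$
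Put $V=T^T/\mu$, a matrix of norm one. For a link $\{a,b\}$ we have $\mathbb E[O_{ab}e_{t_b}\mid t_a]=T^Te_{t_a}$. Hence, on the Galton–Watson tree, $\xi_j-V\xi_{j-1}$ is a martingale difference with mean square at most $(c_1\lambda)^{-j}$. Since $c\lambda>1$ and $d\to\infty$,
$$\mathbb E[\xi_k\mid t_u]=V^ke_{t_u},\qquad \mathbb E\|\xi_k\|\le C,\qquad \mathbb E\|\xi_k-V^{k-d}\xi_d\|=o(1).$$
On the tree $M_j$ is binomial with parameters $Z_j$ and $\rho$. Its factorial moment of order $B+1$ gives $\mathbb E[M_j\mathbb 1_{M_j>B}]\le C(\rho c^k)^{B+1}=o(\rho)$ for $j\le k$.

The law of large numbers now gives w.h.p., uniformly in $z$,
$$\|\bar\xi_k(z)\|\le C,\qquad \bar\xi_k(z)=V^{k-d}\bar\xi_d(z)+o(1),\tag{1}$$
$$\sum_ag_j^z(a)\,e_{t_a}=n(c_1\mu)^j\big[\bar\xi_j(z)+o(1)\big],\qquad j\in\{d,k\}.\tag{2}$$

Condition on the labels, the hubs and the directed graph $G_1$. Each pair outside $G_1$ is independently a reserved link with probability $p\sim c/(kN)$. By (2), the conditional mean of $Y(z,z')$ is
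$$\mathcal N\big[\bar\xi_k(z)^TW\bar\xi_k(z')+o(1)\big],\qquad \mathcal N=pn^2(c_1\mu)^{2k}\asymp nk\lambda^{-k}.\tag{3}$$
Each pair contributes at most $2B^2$ in absolute value, and the conditional variance is at most $Cp(nc^k)^2\le C'nk\lambda^{-2k}$. Apply Bernstein's inequality and a union bound over the $e^{O(n)}$ pairs of sign vectors. W.h.p. all deviations from the mean are $O(n\sqrt k\,\lambda^{-k})=o(\mathcal N)$. By bilinearity, (3) then describes $Y(z,z')$ itself on the whole cube.

Take a unit vector $f$ with $T^TTf=\lambda f$, and try $z_u=f_{t_u}$ and $z'_u=(Vf)_{t_u}$. Then $\bar\xi_k(z)\to V^kf/q$ and $\bar\xi_k(z')\to V^{k+1}f/q$, so the bracket in (3) equals $\mu/q+o(1)$. Consequently the vector $z$ found in step 2 has $\|\bar\xi_k(z)\|\ge1/C$. By (1), $\|\bar\xi_d(z)\|$ is also bounded below.

Let $v=\sum_{a:\hat t_a=1}e_{t_a}$. By (2), w.h.p. $\|v\|\ge n(c_1\mu)^d/C$, and the corresponding sum for $\hat t_a=2$ is $-v+O(N^{2/3})$. Let $\pi$ send $1$ and $2$ to the largest and smallest coordinates of $v$. These coordinates differ by at least $\|v\|/\sqrt q$, because the coordinates of $v$ sum to zero. Therefore w.h.p.
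$$Q\ge\rho(c\mu)^d/C=\eta_k^{\beta+o(1)}.$$
Taking the least large $k$ with $\eta_k\le\eta$ proves achievability.

*No strategy does better.* The converse follows from one inequality, proved in the appendices.

**Proposition 2.** *For $0<\delta\le1/2$ there are constants $C,L_0$, depending only on $c,W,\delta$, with the following property. Let $L\ge L_0$ be even, let $D>0$, and put $\sigma=D/(2D+L)$. Suppose that*
$$\sigma+5\delta\le s,\qquad \eta\le\frac{c^{-L}}{CL^3},\qquad 0<h\le c^{-2\delta L}.$$
*Then*
$$Q^*(\eta)^2\le Cc^{-L}\Big[h^{-1}c^{-(1-\delta)(L+D)}+h\,c^{-(1-\sigma-3\delta)L}\Big].\tag{4}$$

Suppose $s>1/2$. Fix $\delta\le1/2$ with $1/2+5\delta\le s$, and fix $L$. Every $D$ is then allowed. Letting $D\to\infty$ and then $h\to0$ in (4) gives $Q^*(\eta)=0$, which is part 3.

Suppose $s\le1/2$. Fix $0<\sigma<s$ and a small $\delta$. Take the largest even $L$ that $\eta$ allows, so that $c^{-L}=\eta^{1+o(1)}$. Choose
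$$D=\frac{\sigma L}{1-2\sigma},\qquad h=c^{-(1-\sigma)D}.$$
Both terms in the bracket of (4) equal $c^{-L-\sigma D+O_\sigma(\delta)L}$. Hence
$$Q^*(\eta)\le\eta^{\,1+\sigma^2/(2-4\sigma)-O_\sigma(\delta)+o(1)}.$$
Letting $\delta\to0$ and then $\sigma\to s$ proves part 2 and completes part 1. ∎

## IV. CONCLUSIONS

We have found the exponent relating the overlap to the number of measured directions, for every equal-group, degree-balanced block model whose structure lies entirely in those directions. The answer depends on the affinity matrix only through the eigenvalue $\lambda$ that governs the stability analysis of [5]. Neither adaptivity nor unlimited computation changes the critical line or the exponent. In this sense there is no hard phase at small budgets, however many groups there are.

Our proofs use the fact that the skeleton is uninformative. Models that mix assortativity with asymmetry, including those with non-commuting transfer matrices, remain open. We also have not determined the critical budget in part 3, or whether $Q^*$ vanishes for small $\eta$ on the line $c\lambda^2=1$.

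## APPENDIX A: Small Subgraphs of the Skeleton

Let $L$ be large and even, and put
$$r=L/2,\qquad m=\frac{N}{200L^3c^{L+1}}.$$
A set of nodes is *small* if it has at most $m$ elements.

**Lemma 3.** *W.h.p. every small set $U$ spans at most $(1+1/L)|U|$ links.*

*Proof.* A minimal counterexample is connected and has minimum degree at least two. Say it has $v\le m$ nodes and $v+k$ links, so that $v<kL$.

A depth-first search tree omits $k+1$ links. Each leaf is the lower end of an omitted link, so there are at most $k+1$ leaves. A plane tree is determined by the lengths of the ascents and descents of its contour, which leaves at most $\binom{v+k}{k}^2$ shapes. The expected number of counterexamples with given $v,k$ is therefore at most
$$N^v\binom{v+k}{k}^2\binom{v^2}{k+1}\Big(\frac cN\Big)^{v+k}\le v^2\Big(\frac{e^3(L+1)^2L\,c^{L+1}v}{N}\Big)^k\le v^2\Big(\frac v{2m}\Big)^k.$$
The sum over $k\ge1$ and $v\le\min(m,kL)$ is $O(1/m)$. ∎

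Let $E_0$ be the set of links lying on cycles of length at most $2L$. Its expected size is bounded, so w.h.p. $|E_0|\le\log N$. Put $G'=G\setminus E_0$.

For a set $S$ of links, let ${\rm rk}\,S$ be the size of a spanning forest of $S$. A connected subgraph of $G'$ containing a cycle has more than $2L$ nodes. Applying Lemma 3 to each component, every set $S$ of links of $G'$ inside a small set satisfies
$$|S|\le(1+1/r)\,{\rm rk}\,S.\tag{A1}$$

Nash-Williams' theorem [21] says that a multigraph can be partitioned into $k$ forests if $|S|\le k\,{\rm rk}\,S$ for all $S$. Apply it with every link repeated $r$ times. For each small $U$ we obtain forests $\mathcal T_0,\dots,\mathcal T_r$ in $G'[U]$ such that each link is missing from exactly one of them. In particular, every path of length at most $r$ lies in one of these forests.

Call $A\subseteq U$ *convex* if it contains every path of $G'[U]$ of length at most $L$ whose ends are in $A$. Intersections of convex sets are convex, so every set has a convex hull. An *entry path* from $v$ into $A$ is a path in $G'[U]$ of length at most $r$ that starts at $v$ and meets $A$ exactly at its last node.

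**Lemma 4.** *The hull of $A$ has at most $L^2|A|$ nodes. If $A$ is convex, each node has at most one entry path into $A$.*

*Proof.* While the current set is not convex, add a path of length at most $L$ with its ends in the set and its nonempty interior outside. After $k$ additions there are $v\le|A|+k(L-1)$ nodes and at least $v-|A|+k$ links. Lemma 3 gives $k-|A|\le v/L$. Hence $k\le(L+1)|A|$ and $v\le L^2|A|$.

Two different entry paths would diverge at a node outside $A$. Since $G'$ has no short cycles, their last nodes would be joined through that node by a path of length at most $L$. This contradicts convexity. ∎

**Proposition 5.** *Let $\delta>0$, let $L\ge L_0(c,\delta)$ be even, let $D>0$, and put $\sigma=D/(2D+L)$. W.h.p. every small $U$ contains a set $U^0$ with $|U^0|\le2mc^{-D}$ such that, for all $\ell\ge0$, the number $P_\ell$ of paths of length $\ell$ in $G'[U\setminus U^0]$ satisfies*
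$$P_\ell\le m\,c^{(\sigma+\delta)(\ell+L)}.$$

*Proof.* Put $\alpha=\delta/20$, $\tau=c^{\alpha L}$ and $\nu=2L^3/\tau$. Let $J$ be the least integer with $\nu^J\le c^{-D}$, and put $D'=J\alpha L$. For large $L$, uniformly in $D$,
$$D'\le(1+\alpha)D+\alpha L,\qquad \sigma':=\frac{D'}{2D'+L-1}\le\sigma+3\alpha.$$

*Levels.* We construct convex sets $U=U_J\supseteq\dots\supseteq U_0$ with $|U_j|\le m\nu^{J-j}$. The level of a node is $y(v)=\min\{j:v\in U_j\}$.

Suppose $U_J,\dots,U_j$ have been built. Give each node of $U_j$ weight one. For each $w\notin U_j$ having an entry path into $U_j$, add weight $\tau^{j-y(w)}$ to the last node of that path. The total weight is at most
$$\sum_{i\ge j}|U_i|\,\tau^{j-i}\le2m\nu^{J-j}.$$

In a forest of total weight $w$, one can remove at most $w/\tau$ nodes so that all components have weight at most $\tau$. To do so, root the forest and repeatedly remove a deepest node whose remaining subtree is heavier than $\tau$. Do this in each of the forests $\mathcal T_i[U_j]$, and let $U_{j-1}$ be the hull of all removed nodes. By Lemma 4 its size is at most $L^2(r+1)\cdot2m\nu^{J-j}/\tau\le m\nu^{J-j+1}$.

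*Short paths.* Fix $v$, and consider the paths $p$ from $v$ in $U\setminus U_0$ with $|p|\le r$. Let $j$ be the lowest level on $p$, let $w$ be its last node, and put $g(p)=y(w)-j$. By convexity, $p$ consists of three parts: the entry path from $v$ into $U_j$, a path inside $U_j\setminus U_{j-1}$, and the reversed entry path from $w$ into $U_j$.

The entry paths from $v$ into the nested sets are initial segments of a single path. So the first part has at most $r+1$ possibilities, and it determines $j$. The second part lies in one of $r+1$ forests, inside a component of weight at most $\tau$. Once these choices are made, $w$ determines $p$. Therefore
$$\sum_p\tau^{-g(p)}\le(r+1)^2\tau.$$

Define
$$K(v)=\max_{0\le j\le r}c^{-j}\,\#\{\text{paths of length }j\text{ from }v\text{ in }G\}\ \ge1,$$
$$\omega(p)=K(v)^{-1}\,c^{-\min(\alpha Lg(p),\,|p|)}.$$
Then, for large $L$,
$$\sum_p\omega(p)\le(r+1)^2\tau+(r+1)\le\tau^2.\tag{A2}$$

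*Long paths.* Take a path of length $\ell\ge1$ in $U\setminus U_0$. Each step goes up, goes down, or stays flat in level. Group the non-flat steps into maximal sequences of the same type. A *run* is the subpath from the first to the last step of such a group. A *valley* is a down-run together with the next up-run; the first and last valleys may lack one of the two.

By convexity, an up-run and the next down-run are separated by at least $L-1$ flat steps. If $a_i,b_i$ are the run lengths in the $i$-th valley, it follows that
$$\sum_i(a_i+b_i+L-1)\le\ell+L.$$
Moreover,
$$\min(D',a_i)+\min(D',b_i)\le\min(2D',a_i+b_i)\le2\sigma'(a_i+b_i+L-1).$$
Reversing the path exchanges up-runs and down-runs. So in one of its two directions,
$$\sum_{\text{up-runs}}\min(D',\text{length})\le\sigma'(\ell+L).\tag{A3}$$

Cut the path into consecutive *blocks* of length $r$, the last possibly shorter, and cut it also at the ends of all runs. This gives at most $7(\ell+L)/L$ pieces. A block meets at most one valley, so it contains at most six cut points.

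Let $K_i$ be the maximum of $K$ on the $i$-th block. Call the path *wild* if $\prod_iK_i^6>c^{\alpha(\ell+L)}$.

Traverse a path that is not wild in the direction given by (A3). Pieces outside up-runs have $g=0$, and the values of $g$ within one up-run sum to at most $J$. The product of $\omega$ over the pieces is therefore at least $c^{-(\sigma'+\alpha)(\ell+L)}$. By (A2), the sum of these products over all chains of at most $7(\ell+L)/L$ pieces is at most $2mc^{14\alpha(\ell+L)}$. Allowing for both directions, the number of paths that are not wild is at most
$$4m\,c^{(\sigma+18\alpha)(\ell+L)}.$$

*Wild paths.* Wildness does not depend on $U$. On the Galton–Watson tree, the expected number of wild paths of length $\ell$ from the root is $c^\ell\,\mathbb P(\text{wild})$. Here the probability refers to a fixed path with an independent tree attached to each node.

The variable $K_i$ is at most the sum of $\sup_jZ_j/c^j$ over the trees attached within distance $r$ of block $i$. These sums have $p$-norm at most $C_pL$, and they are independent within each residue class of $i$ modulo four. By Hölder's inequality, for $p=4/\alpha$ and large $L$,
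$$\mathbb E\prod_iK_i^{6p}\le(C_{24p}L)^{12p(\ell+L)/L}\le c^{\ell+L}.$$
Markov's inequality gives $c^\ell\,\mathbb P(\text{wild})\le c^{-3L}<m/(2N)$. By the law of large numbers, for each fixed $\ell$ there are w.h.p. at most $m$ wild paths in $G$.

*All lengths at once.* Put $\sigma''=\sigma+19\alpha$, and fix $\ell_0$ with $\alpha\ell_0\ge D+\sigma''L$. We have shown that w.h.p., for all small $U$ and all $\ell\le\ell_0$, there are at most $mc^{\sigma''(\ell+L)}$ paths of length $\ell$ in $U\setminus U_0$.

At most $mc^{-D}$ nodes start more than $c^{(\sigma''+\alpha)\ell_0}$ such paths of length $\ell_0$. Add these nodes to $U_0$ to form $U^0$. Any remaining path splits into an initial part shorter than $\ell_0$ and parts of length $\ell_0$. This gives the stated bound for every $\ell$. ∎

## APPENDIX B: Adaptive Measurements

We turn to Proposition 2. Put
$$x_1=\lambda c^{2\delta},\qquad x_2=\frac1{9c}.$$
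Choose $0<\theta\le\delta$ so small that $x_1^{1-\theta}x_2^\theta\ge\lambda c^\delta$, and put $\kappa=2/\theta$. Choose $R\ge1$ with $1+\kappa^2/R\le c^{\delta/2}$, and let $L\ge2R$ be large. The assumption on $\eta$, with a suitable $C$, gives $16R\eta N\le m$.

Fix a skeleton satisfying the conclusions of Appendix A. Fix also a strategy, which we may take to be deterministic. We first enlarge it, so that it reveals more links in a convenient order. The links of $E_0$ are revealed at the start. From now on all links belong to $G'$, and $e(U)$ is the number of links inside $U$.

*Closed sets.* We use a closure operation of the kind familiar from [24]. Call $U$ *closed* if
$$e(U\cup X)-e(U)\le(1+1/R)|X|$$
for every $X$ disjoint from $U$ with $|X|\le m/2$. The empty set is closed by Lemma 3.

The enlarged strategy keeps a closed set $U$ and knows the direction of every link inside it. When the original strategy asks about a link not inside $U$, add its missing endpoints. Then add violating sets $X$, by a fixed rule, until the set is closed again. The links that this brings inside $U$ form a *batch*.

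Consider $\Phi(U)=(1+1/R)|U|-e(U)$. It increases by at most two when an endpoint is added, and it decreases when a violating set is added. Hence $\Phi\le4\eta N$. On small sets, Lemma 3 gives $\Phi(U)\ge|U|/(2R)$. Each addition brings at most $m/2$ nodes, so by induction
$$|U|\le8R\eta N\le m/2$$
throughout.

*Order within a batch.* Contract the previous closed set to one node. In the contracted graph, every set $S$ of links of the batch satisfies $|S|\le(1+1/R)\,{\rm rk}\,S$. For the component containing the contracted node this is closedness, and for the other components it follows from (A1).

We use the following case of [22]. If $x\in[0,1]$ and $x|S|\le{\rm rk}\,S$ for all $S$, there is a random forest that is disjoint from any given $S$ with probability at most $(1-x)^{|S|}$. Draw such a forest with $x=R/(R+1)$, independently for each batch.

Root its trees, using the contracted node as a root, and reveal their links outwards. Each of these links has a *fresh* endpoint, the child, which no earlier link touches. Then reveal the other links of the batch, and call them *special*. The batches themselves do not depend on the random forests. So for every set $S$ of links,
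$$\mathbb P(\text{all links of }S\text{ are special}\mid\text{all directions})\le R^{-|S|}.\tag{B1}$$

*Probes.* Fix a group $b$ and put $\phi(t)=\mathbb 1[t=b]-1/q$. After the estimate $\hat t$ has been produced, reveal for each $v$ in the final set $U$ a sign with mean $\sqrt h\,\phi(t_v)$, independently given the labels. We call it the *probe* at $v$ and regard it as special.

Links and probes together are *items*. Each item $e$ has a sign $O_e$ with conditional mean $W_e(t)$, where each link is given a reference orientation. Let $H$ be the set of revealed items. Let $\mathbb P_0$ be the law under which all signs are independent and uniform.

The likelihood ratio of the transcript with respect to $\mathbb P_0$ is at most $2^{|E_0|}\mathcal L$, where
$$\mathcal L=\mathbb E_t\prod_{e\in H}\big(1+O_eW_e(t)\big)=\sum_{F\subseteq H}a_F\prod_{e\in F}O_e,\qquad a_F=\mathbb E_t\prod_{e\in F}W_e(t).$$
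Under $\mathbb P_0$ the signs on $E_0$ act only as a random seed. The relative entropy $\mathcal K$ of the transcript therefore satisfies $\mathcal K\le\log\mathbb E_0\mathcal L^2+2\log N$.

For a group $a$, let $X$ be the sum of $\phi(t_v)$ over the nodes $v\in U$ with $\hat t_v=a$. Let $X'$ be the sum of their probes. Jensen's inequality gives $\sqrt h\,\mathbb E|X|\le\mathbb E|X'|$. Also $\mathbb E_0e^{z|X'|}\le2e^{z^2m/2}$ for $z>0$. The entropy inequality, optimized over $z$, yields
$$\mathbb E|X'|\le\sqrt{2m(\mathcal K+\log2)}.$$
Given the transcript, the labels of nodes outside $U$ and not on $E_0$ remain independent and uniform. They contribute $O(\sqrt N)$ to the corresponding sum over all nodes. Finally,
$$Q\le\frac2N\sum_{a,b}\Big|\sum_{i:\hat t_i=a}\big(\mathbb 1[t_i=b]-1/q\big)\Big|.$$
Combining these bounds,
$$(\mathbb E\,Q)^2\le\frac{Cc^{-L}}h\,\max_b\frac{\log\mathbb E_0\mathcal L^2}N+o_N(1).\tag{B2}$$

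*The second moment.* If $H$ were fixed, $\mathbb E_0\mathcal L^2$ would equal $\sum_{F\subseteq H}a_F^2$. The next lemma bounds what adaptivity can add. Let ${\rm sp}(F)$ be the number of special items in $F$. Let ${\rm br}(F)$ be the number of nodes meeting at least three items of $F$.

**Lemma 6.**
$$\mathbb E_0\mathcal L^2\le\sum_Fa_F^2\,\kappa^{{\rm br}(F)}\Big(\mathbb E_0\big[\mathbb 1_{F\subseteq H}\,\kappa^{{\rm sp}(F)/(1-\theta)}\big]\Big)^{1-\theta}.$$

*Proof.* By concavity it suffices to fix the random forests and the signs on $E_0$. The procedure is then a decision tree.

Say that $e\in F$ is *charged* if it is special, or if its fresh endpoint meets at least three items of $F$. This depends only on $e$ and on the items of $F$ revealed after $e$. The number $\Lambda(F)$ of charged items is at most ${\rm sp}(F)+{\rm br}(F)$.

At a vertex $u$ of the decision tree, let $H_u$ be the set of items already revealed. For $F$ disjoint from $H_u$ define
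$$a^u_F=\mathbb E_t\prod_{e\in H_u}(1+O_eW_e)\prod_{e\in F}W_e,\qquad w^u_F=\mathbb E_0\big[\mathbb 1_{F\subseteq H}\,\kappa^{\Lambda(F)/(1-\theta)}\mid u\big].$$
We prove by backward induction that
$$\mathbb E_0[\mathcal L^2\mid u]\le\sum_F(a_F^u)^2(w_F^u)^{1-\theta}.$$
At a leaf only $F=\emptyset$ contributes, and equality holds.

Suppose that $u$ reveals $e$ and has children $u_\pm$. For $F\not\ni e$ write $a=a^u_F$ and $a'=a^u_{F\cup e}$. Then $a^{u_\pm}_F=a\pm a'$, and $w_F^u$ is the average of the two numbers $w_F^{u_\pm}$. By Hölder's inequality,
$$\frac12\sum_\pm(a\pm a')^2(w_F^{u_\pm})^{1-\theta}\le\Big(\frac12\sum_\pm|a\pm a'|^{2/\theta}\Big)^\theta(w_F^u)^{1-\theta}.\tag{B3}$$

If $e$ is charged in $F\cup e$, then $(w^u_{F\cup e})^{1-\theta}=\kappa\,(w_F^u)^{1-\theta}$. Bonami's two-point inequality [23] states that
$$\Big(\tfrac12\sum_\pm|a\pm a'|^p\Big)^{2/p}\le a^2+(p-1)a'^2\qquad(p\ge2).$$
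So the first factor on the right of (B3) is at most $a^2+\kappa a'^2$.

If $e$ is not charged, then $w^u_{F\cup e}=w^u_F$, and the fresh endpoint of $e$ meets no item or one item of $F$. Average over the label of that endpoint. Since $\phi$ and the rows and columns of $W$ sum to zero, we get $a'=0$ in the first case and $a=0$ in the second. The first factor in (B3) then equals $a^2+a'^2$.

In both cases (B3) is bounded by the terms of $F$ and $F\cup e$ at $u$. Summing over $F$ completes the induction. ∎

*The coefficients.* Call $F$ *admissible* if no node meets exactly one of its items. Otherwise $a_F=0$. Let $F$ be admissible and contained in a small set, with $e$ links and $n$ probes. By (A1), its cycle rank $\chi$ is at most $2e/L$.

Draw each probe as a pendant link. The resulting graph has $n$ leaves. It therefore has ${\rm br}(F)\le n+2\chi$, and it splits at its branch nodes into at most $2n+3\chi$ paths and cycles.

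Averaging over the interior labels of a path with $j$ true links gives $\pm q(T^j)_{xy}$, where $x,y$ are the labels at its ends. A cycle without branch nodes gives $\pm{\rm tr}\,T^j$. Both are at most $q\lambda^{j/2}$ in absolute value, and each probe contributes at most $\sqrt h$. Hence
$$a_F^2\le q^{4n+6\chi}\lambda^eh^n.$$

By (B1) and $\theta\le1/2$, the expectation in Lemma 6 is at most $\kappa^{2n}(1+\kappa^2/R)^e\,\mathbb P_0(F\subseteq H)$. For $L$ so large that $q^{12/L}\kappa^{4/L}\le c^{\delta/2}$, we obtain
$$\mathbb E_0\mathcal L^2\le\sum_{F\text{ admissible}}(\lambda c^\delta)^{e(F)}(q^4\kappa^3h)^{n(F)}\,\mathbb P_0(F\subseteq H)^{1-\theta}.$$

For a set $U$ of nodes define
$$\mathcal Z_U(x,g)=\sum_{F\text{ admissible, inside }U}x^{e(F)}g^{n(F)}\ \ge1.$$
Put $g_1=q^4\kappa^3h\,c^{\theta L}$ and $g_2=g_1c^{-L}$, so that $g_1^{1-\theta}g_2^\theta=q^4\kappa^3h$. Hölder's inequality gives
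$$\log\mathbb E_0\mathcal L^2\le\max_{U\text{ small}}\log\mathcal Z_U(x_1,g_1)+\log\mathcal Z_{[N]}(x_2,g_2).\tag{B4}$$
The right-hand side no longer depends on the strategy. Since $h\le c^{-2\delta L}$, we have $16g_1\le1$ for large $L$.

## APPENDIX C: Sums over Subgraphs

*The whole skeleton.* Let $\zeta_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. The variable $g_2+\zeta_i$ has mean $g_2$, and all its higher moments are at least $2$.

In $\mathcal Z$, after summing over probes, a node meeting one link has weight $g_2$. A node meeting several links has weight $1+g_2\le2$. Averaging over $G$, we get for large $N$
$$\mathbb E\,\mathcal Z_{[N]}(x_2,g_2)\le\mathbb E\prod_{i<j}\Big(1+\frac{(g_2+\zeta_i)(g_2+\zeta_j)}{9N}\Big)\le e^{g_2^2N}\,\mathbb E\exp\frac{(\sum_i\zeta_i)^2}{9N}.$$
By Hoeffding's lemma $\zeta_i$ is subgaussian with variance proxy $9/4$, so the last expectation is at most $\sqrt2$. Hence w.h.p.
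$$\log\mathcal Z_{[N]}(x_2,g_2)\le g_2^2N+\log N.\tag{C1}$$

*Small sets.* Let $U$ be small. This time draw each probe as a link to one additional node $\infty$. Put $x=x_1c^\delta$. The assumption $\sigma+5\delta\le s$ gives
$$x\,c^{\sigma+\delta}\le c^{-\delta}.\tag{C2}$$
Form a random graph $\Omega$ by keeping each link inside $U$ with probability $x$ and each probe with probability $16g_1$, independently. Then
$$\mathcal Z_U(x_1,g_1)=\mathbb E\sum_{F\subseteq\Omega\text{ admissible}}c^{-\delta e(F)}16^{-n(F)}.$$

Restrict each forest $\mathcal T_i$ to $\Omega$, and extend it to a spanning forest $\mathcal T_i'$ of $\Omega$. The average over $i$ of $|F\setminus\mathcal T_i'|$ is at most $e(F)/r+n(F)$. If $c^{\delta r}\ge16$, Jensen's inequality gives
$$c^{-\delta e(F)}16^{-n(F)}\le\frac1{r+1}\sum_i16^{-|F\setminus\mathcal T_i'|}.$$

Fix $i$ and $S=F\setminus\mathcal T'_i$. Every leaf of $F\cap\mathcal T'_i$ is either $\infty$ or an endpoint of $S$. A forest has at most $4^k$ subforests whose leaves all lie among $k$ given nodes. Indeed, the part of the forest spanned by those nodes splits into at most $2k$ paths, and each path is used entirely or not at all. So at most $4\cdot16^{|S|}$ sets $F$ correspond to a given $S$. Summing over $S$,
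$$\mathcal Z_U(x_1,g_1)\le4\,\mathbb E\,2^{\chi(\Omega)},$$
where $\chi(\Omega)$ is the cycle rank of $\Omega$.

Now remove the set $U^0$ of Proposition 5. This lowers $\chi(\Omega)$ by at most $\sum_{v\in U^0}(\deg v+1)$. By Hölder's inequality and the law of large numbers, w.h.p.
$$\sum_{v\in U^0}(\deg v+1)\le|U^0|^{1-\delta}\Big(\sum_v(\deg v+1)^{1/\delta}\Big)^\delta\le CNc^{-(1-\delta)(L+D)}.$$

The number $2^{\chi(\Omega-U^0)}$ counts the subgraphs of $\Omega-U^0$ with all degrees even. Each of these is a union of cycles with no link in common. Therefore
$$\log\mathbb E\,2^{\chi(\Omega-U^0)}\le\sum_{\text{cycles }\Gamma\text{ avoiding }U^0}\mathbb P(\Gamma\subseteq\Omega).$$
By Proposition 5 and (C2), the cycles through $\infty$ contribute at most
$$(16g_1)^2\sum_\ell x^\ell P_\ell\le Cg_1^2\,m\,c^{(\sigma+\delta)L}\le C'Nh^2c^{-(1-\sigma-3\delta)L}.$$
The other cycles of length greater than $\ell_1$ contribute at most $\sum_{\ell\ge\ell_1}x^\ell P_\ell$. This is at most $mc^{-D}$ for a suitable constant $\ell_1$. W.h.p. the whole skeleton has at most $\log N$ cycles of length at most $\ell_1$.

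Insert these bounds and (C1) into (B4). W.h.p. over the skeleton, and for all strategies simultaneously,
$$\frac1N\log\mathbb E_0\mathcal L^2\le C\Big[c^{-(1-\delta)(L+D)}+h^2c^{-(1-\sigma-3\delta)L}\Big]+o_N(1),$$
where $C$ does not depend on $L$, $D$ or $h$. The exceptional skeletons contribute $o_N(1)$ to the overlap, since $Q\le1$. Together with (B2), this proves Proposition 2. ∎
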